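# FedADMM Tolerates Every Penalty If and Only If Partial Participation Is Memoryless

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated ADMM lets only some of the clients take part in each round. If they are drawn independently from round to round, the method converges on every convex problem for every penalty parameter. We determine exactly which participation patterns have this property. Among all stationary ergodic participation processes, it holds if and only if the past carries no information about the clients' relative chances of participating next. For every other process, including cyclic, reshuffled and Markovian ones, there is a smooth, strongly convex composite problem on which the iterates grow exponentially with probability one. No fixed under-relaxation prevents this. The unsafe penalties fill the interval between the strong convexity and smoothness constants, up to a constant factor at each end.

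## 1 Introduction

In federated learning, a server trains a model with the help of clients that keep their data locally. Only a fraction of the clients is active in a given round, and the server rarely has full control over which ones. Devices follow daily cycles, stay offline for long stretches, or rest after taking part. Real participation therefore has memory.

Primal-dual methods suit this setting because they need no similarity between the clients' data. FedPD [3] requires all clients to communicate together. FedDR [2] removes this requirement through a randomized block-coordinate form of Douglas–Rachford splitting (DRS). Wang, Marella and Anderson [1] derived its dual form, FedADMM, and proved the two equivalent. The analyses in [1, 2] allow any *proper* sampling scheme, meaning that each client has a positive probability of being drawn. They use a fresh independent draw in every round.

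For convex problems, independent draws preserve the best-known property of ADMM: it converges for every penalty $\eta>0$ [4, 5]. This also matters for speed. If the losses are $\mu$-strongly convex and $L$-smooth, methods of this family achieve a $\sqrt{L/\mu}$ dependence by taking $\eta$ of order $\sqrt{\mu L}$ [6, 7]. In contrast, guarantees for dependent participation typically take $\eta$ larger than $L$. It is natural to ask how general the sampling model can be before such a restriction becomes necessary.

Our key observation is that the algorithm's own variables can record the entire participation history. A convex regularizer can read this record and turn any predictability into growth. Our contributions are:

1. We prove that FedADMM converges on all convex problems for all penalties if and only if participation is *memoryless*, meaning that $\mathbb P(i\in\mathcal S_k\mid\text{past})/\mathbb P(i\in\mathcal S_k)$ does not depend on $i$ (Theorem 1). This covers every stationary ergodic process, with no Markov or mixing assumption, and every relaxation $\alpha\in(0,1]$.
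2. We locate the unsafe penalties. With memory, every $\eta\in[C_0\mu,L/C_0]$ admits almost sure exponential divergence, where $C_0$ depends only on the process and on $\alpha$. For FedADMM, every $\eta\notin[\mu,L]$ is safe under every process (Theorem 2).
3. We show that random reshuffling of the clients causes divergence even without a regularizer (Theorem 3).

### 1.1 Related Work

**ADMM and DRS:** Convergence of DRS for every stepsize goes back to Lions and Mercier [8]. It was extended to independently sampled blocks in [4, 5], and the sufficiency half of Theorem 1 is a small adaptation of that argument. The necessity half is the new result. Chow, Wu and Yin [9] proved convergence of cyclic and shuffled coordinate updates with vanishing steps, or with a problem-dependent step under strong monotonicity. They conjectured that fixed steps suffice for primal-dual operators arising from optimization. For the DRS operator, our results rule out any problem-independent relaxation in $(0,1]$. Projective splitting [10] does tolerate deterministic activation, using state-dependent steps. The divergence of multi-block ADMM [11] and the effect of permuting its blocks [12] concern a different iteration. Under full participation, the method studied here is the convergent two-block ADMM.

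**Federated Learning:** ADMM under essentially cyclic, delayed, random-walk or general activation is analyzed in [13–17], with parameters restricted in terms of smoothness or delay. A decentralized ADMM driven by a Markov chain is studied in [18]. The recent accelerated rate in [7] assumes independent sampling, and that paper leaves more general participation to future work. We know of no earlier necessary and sufficient condition on the participation process for FedADMM or FedDR.

**Proof techniques:** We use the contraction argument for asynchronous averaging [19], averaging with a perturbed Lyapunov function [20], and the damping feedback of Jurdjevic and Quinn [21] with its sign reversed.

## 2 Preliminaries and Problem Formulation

We consider
$$\min_{x\in\mathbb R^d}\Big\{F(x)=\frac1n\sum_{i=1}^nf_i(x)+g(x)\Big\},\tag{1}$$
where client $i\in[n]$ holds $f_i$ and the server holds $g$.

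**Assumption 1.** The functions $f_i$ and $g$ are proper, closed and convex, and $0\in\frac1n\sum_i\partial f_i(x)+\partial g(x)$ for some $x$.

We write $\operatorname{prox}_h(s)=\arg\min_x\{h(x)+\frac12\|x-s\|^2\}$. Our examples are specified through their proximal maps, using the following form of Moreau's characterization [22].

**Fact 1.** If $\Psi$ and $\frac12\|\cdot\|^2-\Psi$ are both strongly convex, then $h=\Psi^*-\frac12\|\cdot\|^2$ is smooth and strongly convex, and $\operatorname{prox}_h=\nabla\Psi$.

Indeed, $\Psi$ is $m$-strongly convex and $(1-m)$-smooth for some $m>0$. Its conjugate $\Psi^*$ is then $\frac1{1-m}$-strongly convex and $\frac1m$-smooth, and $\operatorname{prox}_h=(\nabla\Psi^*)^{-1}$.

Let $\mathcal S_k\subseteq[n]$ be the set of clients active in round $k$, and let $\xi^k\in\{0,1\}^n$ be its indicator. Rounds in which nobody participates are not counted.

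**Assumption 2.** The process $(\mathcal S_k)_{k\in\mathbb Z}$ is stationary and ergodic, $\mathcal S_k\ne\emptyset$, and $p_i=\mathbb P(i\in\mathcal S_0)>0$ for all $i$.

Periodic and reshuffled schedules become stationary when their phase is drawn uniformly. Our conclusions hold almost surely, so they remain true after conditioning on the phase, or on the initial state of a finite irreducible Markov chain.

**Definition 1 (Memoryless participation).** Let $\mathcal F_k=\sigma(\mathcal S_j:j<k)$. The process is *memoryless* if there is a random scalar $\tau_k$ such that, almost surely,
$$\mathbb P(i\in\mathcal S_k\mid\mathcal F_k)=\tau_kp_i\qquad\text{for all }i\in[n].$$

Independent proper sampling is memoryless. If $|\mathcal S_k|$ is constant, summing over $i$ forces $\tau_k=1$.

## 3 The FedADMM Algorithm

We state the method in DRS form, with penalty $\eta>0$, relaxation $\alpha\in(0,1]$ and exact local solves.

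**Algorithm 1.** Set $s_i^0=x_i^0=\bar x^0=x^0$. In round $k\ge0$, each client $i\in\mathcal S_k$ computes
$$s_i^{k+1}=s_i^k+\alpha(\bar x^k-x_i^k),\qquad x_i^{k+1}=\operatorname{prox}_{f_i/\eta}(s_i^{k+1}).\tag{2}$$
The other clients keep their variables. The server computes
$$\tilde x^{k+1}=\frac1n\sum_{i=1}^n(2x_i^{k+1}-s_i^{k+1}),\qquad \bar x^{k+1}=\operatorname{prox}_{g/\eta}(\tilde x^{k+1}).\tag{3}$$

These are the updates of FedDR. For $\alpha=1$, the substitution $z_i=\eta(x_i-s_i)$ of [1] turns (2) into the FedADMM updates
$$x_i^{k+1}=\operatorname{prox}_{f_i/\eta}(\bar x^k-z_i^k/\eta),\qquad z_i^{k+1}=z_i^k+\eta(x_i^{k+1}-\bar x^k).$$

Let $k_1$ be the least $k$ such that every client participates in $[0,k)$. For $k\ge k_1$ we have $x_i^k=\operatorname{prox}_{f_i/\eta}(s_i^k)$ for all $i$. Dividing all functions by $\eta$ reduces to the case $\eta=1$, which we assume in the proofs.

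## 4 From Memory to Instability

Our examples have three parts. A primal variable and a multiplier form a slow, nearly undamped oscillator. Fast variables, which we call registers, record who has participated. A small nonlinear term reads the registers and pushes the oscillator at favorable moments. This section studies the mechanism abstractly. Section 5 realizes it inside Algorithm 1.

### 4.1 A linear system driven by the schedule

For $a\in\mathbb C^n$, let $\bar a$ be the mean of its entries and put $a^\circ=Pa=a-\bar a\mathbf 1$. The state is $w=(a,b,\zeta)$, where $a,b\in\mathbb C^n$ and $\zeta$ is a finite vector of complex registers. Client $i$ owns $a_i$ and $b_i$, and each register is owned by one client. We write
$$c=(\bar a,\bar b),\qquad w^\circ=(a^\circ,b^\circ,\zeta),\qquad u=(b^\circ,\zeta),\qquad \mathbf 1_a=(\mathbf 1,0,0),\qquad \mathbf 1_b=(0,\mathbf 1,0).$$
Let $U$ be the space of the vectors $u$, and let $U_{\mathbb R}$ be its set of real points. In this section $|\cdot|$ is the maximum norm.

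Each coordinate has a rate in $(0,1]$. The rate is $\alpha$ for every $a_i$ and $\beta$ for every $b_i$. Let $\Xi_k$ be the diagonal matrix whose entry is the rate of the coordinate if its owner is in $\mathcal S_k$, and zero otherwise. Given real matrices $B$ and $T$, consider
$$w^{k+1}=w^k+\Xi_k(-Aw^k+y^k),\qquad Aw=(a^\circ,\ b^\circ-B\zeta,\ \zeta-Tb^\circ).\tag{4}$$
Note that $Aw=Aw^\circ$, and that $A$ does not couple $a$ with $(b,\zeta)$.

Cut $[j,k)$ greedily into *epochs*, the shortest consecutive intervals in which every client participates. Let $N(j,k)$ be the number of complete epochs. Almost surely, $N(j,k)\to\infty$ as $j\to-\infty$ or $k\to\infty$.

**Lemma 1.** Fix $T$ and the rates. There are $\lambda_0>0$, $C_*\ge1$ and $\rho\in(0,1)$ such that the following holds whenever $\|B\|\le\lambda_0$. For every schedule and every solution of (4), with $N=N(j,k)$ and $\hat y=\max_{j\le t<k}|y^t|$,
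$$|(w^k)^\circ|\le C_*\rho^N|(w^j)^\circ|+C_*\hat y,\qquad |w^k-w^j|\le C_*|(w^j)^\circ|+C_*(N+1)\hat y.\tag{5}$$

*Proof.* Treat real and imaginary parts separately, and first let $B=0$. Consider one epoch, complete or not, at whose start the entries of $a$ have minimum $m$ and maximum $M$. Some client $l$ is idle in every round of the epoch except possibly the last. Hence every mean $\bar a$ used in the epoch contains the initial value of $a_l$. By induction, all entries stay in $[m-n\hat y,\,M+n\hat y]$, because each such mean lies in $[m-(n-1)\hat y,\,M+(n-1)\hat y]$.

If $a_l\le(m+M)/2$, the upper bound on the mean improves by $(M-m)/(2n)$. Every updated entry is then at most $M+n\hat y-\alpha(M-m)/(2n)$. The other case is symmetric. So after a complete epoch the range of $a$ has length at most
$$\Big(1-\frac\alpha{2n}\Big)(M-m)+2n\hat y.$$
The same argument applies to $b$.

Within an epoch, a register is a convex combination of its initial value and of its inputs, which are entries of $Tb^\circ+y$. After a complete epoch, the weight of the initial value is at most one minus the rate. Iterating these bounds gives the first inequality for $B=0$, with some constants $C$ and $\rho$.

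For $B\ne0$, regard $B\zeta$ as part of $y$. If $C\lambda_0\le\frac12$, we get $\max_t|(w^t)^\circ|\le2C(|(w^j)^\circ|+\hat y)$. Choose $N_0$ with $C\rho^{N_0}\le\frac14$, and require $2C^2\lambda_0\le\frac14$. After $N_0$ epochs we then have $|w^\circ|\le\frac12|(w^j)^\circ|+C'\hat y$. Iterating gives the first inequality with new constants.

Finally, by the first paragraph, $w$ moves by $O(\max|w^\circ|+\hat y)$ within one epoch, where the maximum is over that epoch. Summing over epochs and using the first inequality gives the second. ∎

Lemma 1 yields two stationary objects, both real and bounded by deterministic constants.

* **The record of the past.** Solve (4) with $y^t=\mathbf 1_b$ and $w^j=0$. As $j\to-\infty$, the vector $u^k$ converges to an $\mathcal F_k$-measurable limit $\omega_k=(\hat b^k,\hat\zeta^k)\in U_{\mathbb R}$.
* **The influence on the future.** Solve (4) with $y=0$ and $w^k=w$. The solution converges to $(\pi_k^aw)\mathbf 1_a+(\pi_k^bw)\mathbf 1_b$. Here $\pi_k^a$ and $\pi_k^b$ are linear functionals of $a$ and of $(b,\zeta)$, respectively.

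With $\Pi_kw=(\pi^a_kw,\pi^b_kw)$ we have
$$\Pi_k=\Pi_{k+1}(I-\Xi_kA),\qquad |\Pi_kw-c|\le C|w^\circ|.\tag{6}$$
By (5), both limits are uniform in $B$, so they are continuous in $B$.

Fix $\kappa>0$. For a bounded continuous real map $\varphi$ on $U_{\mathbb R}$ with values in the $(b,\zeta)$ block, define the *gains*
$$\gamma_a=\kappa\,\mathbb E[\pi_1^a\Xi_0\mathbf 1_a],\qquad\gamma_b=\mathbb E[\pi_1^b\Xi_0\mathbf 1_b],\qquad\gamma_\varphi=\mathbb E[\pi_1^b\Xi_0\varphi(\omega_0)].\tag{7}$$
They are continuous in $B$ by dominated convergence.

When $B=0$, the unforced $b$ block evolves by stochastic matrices. Then $\pi_k^b$ ignores $\zeta$ and is given by a probability vector $\pi_k\in\mathbb R^n$. With $\odot$ the entrywise product, (6) reads
$$\pi_{k+1}-\pi_k=\beta P(\xi^k\odot\pi_{k+1}).\tag{8}$$

In this case $\gamma_b>0$. Otherwise $\xi^k\odot\pi_{k+1}=0$ for all $k$, so $\pi_k$ is independent of $k$ and vanishes at every client that ever participates, which is impossible. Likewise $\gamma_a>0$. Moreover, if the $b$ block $\varphi_b$ of $\varphi$ has zero sum, then (8) gives
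$$\gamma_\varphi=\mathbb E\langle\pi_1-\pi_0,\varphi_b(\omega_0)\rangle\qquad(B=0).\tag{9}$$

### 4.2 Detecting memory

**Lemma 2.** Let $\beta<1$, and let $\beta_1,\beta_2,\dots$ be distinct rates with a positive limit. Take $B=0$. Give client $i$ registers $\zeta_{i1},\dots,\zeta_{iM}$ with rates $\beta_1,\dots,\beta_M$, and let $(Tb^\circ)_{im}=b_i^\circ$. If the process is not memoryless, then for some $M$ there is a smooth, compactly supported $\varphi:U_{\mathbb R}\to U_{\mathbb R}$ with zero register block and $\gamma_\varphi>0$.

*Proof.* *Step 1: $\mathbb E[\pi_1-\pi_0\mid\mathcal F_0]$ is not almost surely zero.* Suppose it is, and put $h_k=\mathbb E[\pi_k\mid\mathcal F_k]$. Then $\mathbb E[h_1\mid\mathcal F_0]=h_0$. Stationarity gives $\mathbb E\|h_1\|^2=\mathbb E\|h_0\|^2$, so $h_1=h_0$ almost surely. By ergodicity, $h_k$ is a deterministic probability vector $h$.

Let $q=\mathbb E[\xi^0\mid\mathcal F_0]$. Since $\xi^0$ is $\mathcal F_1$-measurable, (8) gives
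$$0=P\,\mathbb E[\xi^0\odot h_1\mid\mathcal F_0]=P(q\odot h).$$
Thus $q_ih_i$ equals a random scalar $t$ that does not depend on $i$, and $p_ih_i=\mathbb Et$. Some $h_i$ is positive, so $\mathbb Et>0$ and all $h_i$ are positive. Hence $q_i=(t/\mathbb Et)\,p_i$ and the process is memoryless, a contradiction.

*Step 2: the registers determine the past.* Put $r^k=\mathbf 1-\hat b^k$. By (4),
$$r_i^{k+1}=(1-\beta\xi_i^k)r_i^k+\Delta_k,\qquad\Delta_k=\frac\beta n\sum_{l\in\mathcal S_k}r_l^k.\tag{10}$$
The entries of $r^k$ sum to $n$. They are nonnegative, being limits of solutions of (10) started at $\mathbf 1$.

Every complete epoch contains a round with $\Delta_k>0$. Otherwise $r$ would be constant on the epoch and zero at every client. After such a round all entries of $r$ are positive, and they stay positive because $\beta<1$. Since $\mathcal S_k\ne\emptyset$, we conclude that almost surely $\Delta_k>0$ for all $k$. So the *age* $G(t)=\sum_{k=t}^{-1}\Delta_k$ is strictly decreasing in $t<0$.

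Let $t_0>t_1>\cdots$ be the negative rounds in which client $i$ participates. Then
$$\hat\zeta^0_{im}=\beta_m\sum_{l\ge0}(1-\beta_m)^l\,(1-r_i^{t_l}).$$
The points $1-\beta_m$ accumulate inside the unit disc. By the identity theorem for power series, the numbers $(\hat\zeta^0_{im})_{m\ge1}$ determine every $r_i^{t_l}$. By (10),
$$G(t_0)=r_i^0-(1-\beta)r_i^{t_0},\qquad G(t_{l+1})-G(t_l)=r_i^{t_l}-(1-\beta)r_i^{t_{l+1}}.$$
We therefore know the ages of all past participations of every client. No round is empty, so sorting these ages recovers $\mathcal S_{-1},\mathcal S_{-2},\dots$.

The Borel map from the past to $(\hat b^0,(\hat\zeta^0_{im})_{i\in[n],\,m\ge1})$ is thus injective on a set of full measure. By the Lusin–Souslin theorem, the $\sigma$-fields $\sigma(\omega_0)$ increase to $\mathcal F_0$ as $M\to\infty$, up to null sets.

*Step 3.* By Steps 1 and 2 and martingale convergence, $\psi(\omega_0)=\mathbb E[\pi_1-\pi_0\mid\omega_0]$ is nonzero for some $M$. It has zero sum, and
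$$\mathbb E\langle\pi_1-\pi_0,\psi(\omega_0)\rangle=\mathbb E\|\psi(\omega_0)\|^2>0.$$
Approximate $\psi$ in $L^2$ by a smooth, compactly supported, zero-sum map $\varphi_b$, and apply (9). ∎

### 4.3 Turning a positive gain into growth

Assume $\|B\|\le\lambda_0$ and $\gamma_b>0$. We write $\mathbf i=\sqrt{-1}$ and use a star for complex conjugation. Complex spaces are regarded as real Euclidean spaces, and gradients are taken accordingly.

On $\mathbb C^2$ define two vector fields and a quadratic form:
$$V_0(c)=(-\gamma_ac_2,\ \gamma_bc_1),\qquad V_1(c)=(0,\ \mathbf ic_1),\qquad \mathcal E(c)=\gamma_b|c_1|^2+\gamma_a|c_2|^2+\sqrt{\gamma_a\gamma_b}\,\ell(c),$$
where $\ell(c)=\operatorname{Im}(c_1^*c_2)$. The form $\mathcal E$ is positive definite. The flow of $V_0$ is periodic and preserves both $\ell$ and $\mathcal E$. Let $\chi$ be the derivative of $\log\mathcal E$ along $V_1$:
$$\chi(c)=\frac{2\gamma_a\ell(c)+\sqrt{\gamma_a\gamma_b}\,|c_1|^2}{\mathcal E(c)}.$$

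*The function $\chi$ does not vanish identically on any nonzero orbit of $V_0$.* If it did, $|c_1|$ would be constant on the orbit. The orbit would then be circular, with $\operatorname{Re}(c_1^*c_2)=0$ and $\gamma_a|c_2|^2=\gamma_b|c_1|^2$. This gives $2\gamma_a|\ell|=2\sqrt{\gamma_a\gamma_b}\,|c_1|^2$, which is incompatible with $\chi=0$.

The next lemma shows that the push we need is a gradient.

**Lemma 3.** Let $E_{\mathbb R}$ be a Euclidean space with complexification $E$, and let $\varphi:E_{\mathbb R}\to E_{\mathbb R}$ be smooth with compact support. There is $W:\mathbb C^2\times E\to\mathbb R$ with Lipschitz gradient and $\nabla W(0)=0$ such that
$$\nabla_uW(c,c_1\omega)=-\mathbf ic_1\chi(c)\varphi(\omega)\qquad(c\ne0,\ \omega\in E_{\mathbb R}).$$

*Proof.* Choose a smooth, compactly supported $h$ on $E$ that equals $-\langle\operatorname{Im}u,\varphi(\operatorname{Re}u)\rangle$ near $E_{\mathbb R}$. Then $\nabla h=-\mathbf i\varphi$ on $E_{\mathbb R}$. Put
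$$W(c,u)=\chi(c)\,|c_1|^2\,h(u/c_1),$$
and $W=0$ when $c_1=0$. We have $\nabla_uW=\chi(c)c_1\nabla h(u/c_1)$, which gives the formula.

The derivatives of $\chi$ of order $j$ are $O(|c|^{-j})$, and $|u|=O(|c_1|)$ on the support of $W$. So on $\{c_1\neq0\}$ we have $W=O(|c_1|^2)$, $\nabla W=O(|c_1|)$ and $\nabla^2W=O(1)$. Hence $\nabla W$ exists everywhere and is Lipschitz. ∎

For $0<\delta\le1$ put $\nu=|c|+|w^\circ|/\delta$.

**Proposition 1.** Let $\gamma_\varphi>0$ and $C_1>0$. Let $H$ be a Lipschitz map on $\mathbb C^2\times U$ with values in the $(b,\zeta)$ block, such that $H(0,0)=0$ and
$$H(c,c_1\omega)=\mathbf ic_1\chi(c)\varphi(\omega)\qquad(c\ne0,\ \omega\in U_{\mathbb R}).\tag{11}$$
For every sufficiently small $\varepsilon>0$, and then every sufficiently small $\delta>0$, the following holds almost surely. If $w^0=\mathbf 1_a$ and $w^k$ solves (4) with
$$\begin{aligned}y^k&=\delta(-\kappa\bar b^k\mathbf 1_a+\bar a^k\mathbf 1_b)+\varepsilon\delta H(c^k,u^k/\delta)+R^k,\\ |R^k|&\le C_1\big(\delta^2\nu^k+\delta\,1_{\{k<k_1\}}\big),\end{aligned}\tag{12}$$
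then $\liminf_k\frac1k\log|c^k|>0$.

*Proof.* Constants below do not depend on $\varepsilon$, $\delta$, the integer $m$ of Step 2, or the realized schedule.

*Step 1: an invariant cone.* By (12),
$$|y^k|\le C_2\delta\big(|c^k|+1_{\{k<k_1\}}\big)+C_2(\varepsilon+\delta)|(w^k)^\circ|.$$
Group the epochs into blocks of $N_0$, where $C_*\rho^{N_0}\le\frac14$, and put $K=20C_*C_2$. Suppose that $c^j\neq0$ and $|(w^j)^\circ|\le K\delta|c^j|$ at the start $j$ of a block. This holds at $j=0$, where $|c^0|=1$.

Let $\hat y$ be the largest $|y^k|$ in the block. By Lemma 1, throughout the block and at its endpoint,
$$|(w^k)^\circ|+|c^k-c^j|\le C_3(K\delta|c^j|+\hat y).$$
Hence
$$\hat y\le2C_2\delta|c^j|+C_2C_3(\varepsilon+\delta)(K\delta|c^j|+\hat y).$$
For small $\varepsilon+\delta$ this gives $\hat y\le5C_2\delta|c^j|$ and $|c^k-c^j|\le\frac12|c^j|$. At the endpoint, (5) gives $|w^\circ|\le\frac12K\delta|c^j|\le K\delta|c|$. By induction over blocks, for all $k\ge0$,
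$$c^k\ne0,\qquad |(w^k)^\circ|+|y^k|+|c^{k+1}-c^k|\le C\delta|c^k|.\tag{13}$$

*Step 2: the fast variables.* Fix an integer $m\geq1$, let $m\delta$ be small, and let $k\ge k_1+m$. For $t\in[k-m,k)$, the $(b,\zeta)$ block of $y^t$ equals $\delta\bar a^k\mathbf 1_b+O(\delta(\varepsilon+m\delta)|c^k|)$. Apply (5) to $u^t-\delta\bar a^k\omega_t$, which is $O(\delta|c^k|)$ at $t=k-m$. We obtain
$$|u^k/\delta-\bar a^k\omega_k|\le Ce_k|c^k|,\qquad e_k=\rho^{N(k-m,k)}+\varepsilon+m\delta.\tag{14}$$

*Step 3: the slow variables.* Put $\tilde c^k=\Pi_kw^k$. By (6) and (13), we have $|\tilde c^k-c^k|\le C\delta|c^k|$ and $\tilde c^{k+1}-\tilde c^k=\Pi_{k+1}\Xi_ky^k$.

Let $\gamma_{a,k},\gamma_{b,k},\gamma_{\varphi,k}$ be the time-$k$ shifts of the random variables averaged in (7). They are real, bounded and stationary, with means $\gamma_a,\gamma_b,\gamma_\varphi$. By (11), (12) and (14),
$$\tilde c^{k+1}-\tilde c^k=\delta\Big(-\gamma_{a,k}c_2^k,\ \ \gamma_{b,k}c_1^k+\varepsilon\gamma_{\varphi,k}\,\mathbf ic_1^k\chi(c^k)\Big)+O\big(\delta(\delta+\varepsilon e_k)|c^k|\big).\tag{15}$$
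Replacing the coefficients by their means gives $\delta$ times the vector field $V=V_0+\varepsilon\gamma_\varphi\chi V_1$.

*Step 4: a Lyapunov function.* Let $\Theta$ be the period of the flow $e^{tV_0}$, and let $\langle\chi^2\rangle$ be the average of $\chi^2$ over an orbit. It is continuous, positive and homogeneous of degree zero, so $\langle\chi^2\rangle\ge m_0>0$. Define
$$\psi(c)=\frac1\Theta\int_0^\Theta(\Theta-t)\,\chi^2(e^{tV_0}c)\,dt,\qquad\Lambda=\log\mathcal E+\varepsilon\gamma_\varphi\psi.$$
Integration by parts shows that the derivative of $\psi$ along $V_0$ is $\langle\chi^2\rangle-\chi^2$. So the derivative of $\Lambda$ along $V$ is $\varepsilon\gamma_\varphi\langle\chi^2\rangle+O(\varepsilon^2)$.

The derivatives of $\Lambda$ of order $j\ge1$ are $O(|c|^{-j})$. Taylor's formula and (15) therefore give
$$\frac{\Lambda(\tilde c^{k+1})-\Lambda(\tilde c^k)}\delta\ge\varepsilon\gamma_\varphi m_0-C(\delta+\varepsilon e_k)+\sum_{\star\in\{a,b,\varphi\}}(\gamma_{\star,k}-\gamma_\star)P_\star(c^k).\tag{16}$$
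The functions $P_\star$ are smooth and homogeneous of degree zero, with bounds uniform in $\varepsilon$.

*Step 5: averaging.* By (13), $P_\star(c^k)$ changes by $O(\delta)$ per round. In a sum of (16) over $k<t$, we may therefore replace $\gamma_{\star,k}$ by $\frac1m\sum_{l=k}^{k+m-1}\gamma_{\star,l}$ at a total cost of $O(m+tm\delta)$. Birkhoff's theorem then gives, almost surely,
$$\liminf_{t\to\infty}\frac{\Lambda(\tilde c^t)}{\delta t}\ge\varepsilon\gamma_\varphi m_0-C\varepsilon^2-Cm\delta-C\,\mathbb E\rho^{N(-m,0)}-C\sum_\star\mathbb E\Big|\frac1m\sum_{l=0}^{m-1}\gamma_{\star,l}-\gamma_\star\Big|.$$
The last two terms tend to zero as $m\to\infty$, by dominated convergence and the ergodic theorem. Choose $\varepsilon$ small, then $m$ large, then $\delta$ small. The right side is then positive. Since $\Lambda(\tilde c^t)=2\log|c^t|+O(1)$, the claim follows. ∎

## 5 Theoretical Analysis

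We say that Algorithm 1 *diverges exponentially* if, almost surely, $(\bar x^k)$ is unbounded and
$$\liminf_{k\to\infty}\frac1k\log\max_i\|x_i^k\|>0.$$

**Theorem 1 (Dichotomy).** Let Assumption 2 hold and let $\alpha\in(0,1]$.

**(a)** Suppose the process is memoryless. For every problem satisfying Assumption 1, every $\eta>0$ and every $x^0$, the sequence $\bar x^k$ converges almost surely to a minimizer of (1).

**(b)** Suppose the process is not memoryless. There are $d$ and $C_0$, depending only on its law and on $\alpha$, with the following property. Whenever $\mu>0$ and $C_0\mu\le\eta\le L/C_0$, there are quadratics $f_1,\dots,f_n$ and a function $g$ on $\mathbb R^d$, all $\mu$-strongly convex and $L$-smooth, and a point $x^0$ from which Algorithm 1 diverges exponentially.

*Proof of (a).* We follow [4, 5]. On $(\mathbb R^d)^n$ put $f(x)=\sum_if_i(x_i)$. Let $\mathcal G(v)=ng(v_1)$ if $v_1=\dots=v_n$, and $\mathcal G(v)=+\infty$ otherwise. The DRS residual
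$$\mathcal R(s)=\operatorname{prox}_f(s)-\operatorname{prox}_{\mathcal G}(2\operatorname{prox}_f(s)-s)$$
is firmly nonexpansive [8]. By Assumption 1 it has a zero. At any zero $s^\star$, the blocks of $\operatorname{prox}_f(s^\star)$ coincide and minimize (1).

For $k\ge k_1$ we have $s_i^{k+1}=s_i^k-\alpha\xi_i^k\mathcal R_i(s^k)$. Put $\mathcal V_k=\sum_ip_i^{-1}\|s_i^k-s_i^\star\|^2$. On the event $\{k_1\le k\}\in\mathcal F_k$,
$$\begin{aligned}\mathbb E[\mathcal V_{k+1}\mid\mathcal F_k]&=\mathcal V_k+\tau_k\big(\alpha^2\|\mathcal R(s^k)\|^2-2\alpha\langle\mathcal R(s^k),s^k-s^\star\rangle\big)\\&\le\mathcal V_k-\alpha\tau_k\|\mathcal R(s^k)\|^2.\end{aligned}$$
Apply supermartingale convergence from time $j$ on $\{k_1\le j\}$, for each $j$. Almost surely, $\mathcal V_k$ converges and $\sum_k\tau_k\|\mathcal R(s^k)\|^2<\infty$.

Since $\mathbb E\tau_k=1$, ergodicity gives $\sum_k\tau_k=\infty$. So some cluster point of the bounded sequence $s^k$ is a zero of $\mathcal R$. Almost surely, $\mathcal V_k$ converges for all $s^\star$ in a countable dense set of zeros, and hence for all zeros. Taking $s^\star$ to be the cluster point shows that $s^k$ converges to it. Continuity of the proximal maps finishes the proof. ∎

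*Proof of (b).* It suffices to construct one example for $\eta=1$ in which all functions are $\mu_0$-strongly convex and $L_0$-smooth, for some $\mu_0,L_0>0$. Multiplying them by $\eta$ then proves the claim with $C_0=\max(1/\mu_0,L_0)$.

*Parameters.* Put
$$\theta_m=\frac14+\frac1{4m},\qquad\beta=\frac\alpha{2n},\qquad\beta_m=\frac{\alpha\theta_m}n,\qquad\kappa=2n.$$
Take $T$, $M$ and $\varphi$ from Lemma 2. For $\lambda>0$ define
$$B\zeta=2\lambda^2P\Big(\sum_m\theta_m\zeta_{im}\Big)_{i\in[n]},\qquad Q(Y,Z)=\frac14\|Y^\circ\|^2+\sum_{i,m}\theta_m\Big(\frac12|Z_{im}|^2-\lambda\operatorname{Re}(Z_{im}^*Y_i^\circ)\Big).$$
Fix $\lambda$ so small that $\|B\|\le\lambda_0$, that $\gamma_b$ and $\gamma_\varphi$ remain positive, and that the Hessian of $Q$ in $(Y^\circ,Z)$ has its spectrum in $[\frac18,\frac34]$. Take $W$ from Lemma 3 with $E=U$.

*The clients.* The decision variable is $(X,Y,Z)\in\mathbb C\times\mathbb C^n\times\mathbb C^{n\times M}$. Let $J_i$ be the block diagonal matrix that acts on $(X,Y_i)$ as
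$$\begin{pmatrix}1-2\delta^2&\delta\\\delta&2\delta^2\end{pmatrix},\tag{17}$$
on each $Z_{im}$ as $\delta^2$, and on all other coordinates as $\frac12$. The matrix (17) has trace $1$ and determinant $\delta^2-4\delta^4$. For small $\delta$ its eigenvalues lie in $[\delta^2/2,\,1-\delta^2/2]$. Hence $f_i(x)=\frac12\langle x,(J_i^{-1}-I)x\rangle$ is strongly convex, and $\operatorname{prox}_{f_i}=J_i$.

*The server.* Put $\check c=(2X,\bar Y)$ and $\check u=(Y^\circ,Z/\lambda)/\delta$. Define
$$\Psi=\Psi_0+\varepsilon\delta^2W(\check c,\check u),\qquad\Psi_0=\frac{1-\delta^2}2|X|^2+\frac{\delta^2}2|\bar Y|^2+Q(Y,Z).$$
Both quadratic forms $\Psi_0$ and $\frac12\|\cdot\|^2-\Psi_0$ are at least $m_1\delta^2(\|\check c\|^2+\|\check u\|^2)$, with $m_1>0$ independent of small $\delta$. Since $\nabla W$ is Lipschitz, Fact 1 applies to $\Psi$ for all $\varepsilon$ below a threshold independent of $\delta$. It gives a smooth, strongly convex $g$ with $\operatorname{prox}_g=\nabla\Psi$.

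*The iteration has the form (12).* Write the coordinates $X$, $Y_i$ and $Z_{im}$ of $s_i$ as
$$a_i/2,\qquad -nb_i,\qquad -n\lambda\zeta_{im}.$$
The other coordinates of $s_i$ influence neither these nor the server, because $2J_i-I$ vanishes on them.

Let $k\ge k_1$. We write $\simeq$ for equality up to $O(\delta^2\nu)$, uniformly in $\varepsilon\le1$. Since $|w^\circ|\le\delta\nu$,
$$(x_i)_X\simeq\frac{a_i}2-n\delta\bar b,\qquad(x_i)_{Y_i}\simeq\frac{\delta\bar a}2,\qquad(x_i)_{Z_{im}}\simeq0,$$
and therefore
$$\tilde x\simeq\Big(\frac{\bar a}2-2n\delta\bar b,\ \ b+\frac{\delta\bar a}n\mathbf 1,\ \ \lambda\zeta\Big).$$
At $\tilde x$ we thus have $(\check c,\check u)=(c,u/\delta)+O(\delta\nu)$. With $\nabla W$ evaluated at $(c,u/\delta)$, the server's output $\bar x=\nabla\Psi(\tilde x)$ satisfies
$$\begin{aligned}\bar x_X&\simeq\frac{\bar a}2-2n\delta\bar b,\\ \bar x_Y&\simeq\frac12(b^\circ-B\zeta)+\varepsilon\delta\nabla_bW,\\ \bar x_{Z_{im}}&\simeq\lambda\theta_m(\zeta_{im}-b_i^\circ)+\frac{\varepsilon\delta}\lambda\nabla_{\zeta_{im}}W.\end{aligned}$$
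Substituting into (2), the increments of an active client are
$$\begin{aligned}a_i^+-a_i&\simeq\alpha\big(-a_i^\circ-2n\delta\bar b\big),\\ b_i^+-b_i&\simeq\beta\big(-(b^\circ-B\zeta)_i+\delta\bar a-2\varepsilon\delta(\nabla_bW)_i\big),\\ \zeta_{im}^+-\zeta_{im}&\simeq\beta_m\Big(-(\zeta_{im}-b_i^\circ)-\frac{\varepsilon\delta}{\lambda^2\theta_m}\nabla_{\zeta_{im}}W\Big).\end{aligned}$$
This is (4) with forcing (12), where
$$H=-\Big(2\nabla_bW,\ \big(\lambda^{-2}\theta_m^{-1}\nabla_{\zeta_{im}}W\big)_{i,m}\Big).$$
The register block of $\varphi$ is zero, so $H$ satisfies (11) with $2\varphi$ in place of $\varphi$.

*Initialization and conclusion.* Take $x^0=(\frac12,0,0)$, so that $w^0=\mathbf 1_a$. Both $J_ix^0-x^0$ and $\nabla\Psi(x^0)-x^0$ are $O(\delta)$, and proximal maps are nonexpansive. So for $k<k_1$ the increments above have an additional error $O(\delta)$, as (12) allows.

For suitable $\varepsilon$ and $\delta$, Proposition 1 shows that $\max_i\|s_i^k\|$ grows exponentially almost surely. So does $\max_i\|x_i^k\|$, because $\operatorname{prox}_{f_i}$ is strongly monotone and fixes $0$. Finally, $I-\alpha\operatorname{prox}_{f_i}$ is a strict contraction, so by (2) a bounded sequence $\bar x^k$ would keep every $s_i^k$ bounded. ∎

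**Corollary 1.** Under Assumption 2, if one client is active per round, FedADMM converges on all problems satisfying Assumption 1 if and only if the active clients are i.i.d. Moreover, Theorem 1(b) applies to:

1. every periodic schedule other than full participation;
2. random reshuffling with at least two batches per cycle;
3. every process in which a client must rest for one round after participating;
4. $n\ge2$ clients that follow independent copies of a two-state availability chain with positive transition probabilities and nonzero autocorrelation.

*Proof.* With one client per round, $\tau_k=1$, so Definition 1 says that $\mathcal S_k$ is independent of the past.

In a memoryless process $\tau_k>0$, because rounds are nonempty. So the past can never exclude a client. In cases 1–3 it does. (In case 2, the past almost surely reveals the phase of the cycle.)

In case 4 all $p_i$ are equal. By symmetry, the conditional participation probabilities of a client that was just active and of one that was not differ by the autocorrelation. ∎

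The next theorem shows that the interval in Theorem 1(b) is sharp up to the factor $C_0$. The case $\eta>L$ uses the known descent property of the augmented Lagrangian [2, 13, 23]. The case $\eta<\mu$ follows from it by the self-duality of ADMM [24].

**Theorem 2 (Safe penalties).** Let Assumption 2 hold and let $\alpha=1$. Let each $f_i$ be $\mu$-strongly convex and $L$-smooth with $\mu>0$, and let $g$ be proper, closed and convex. If $\eta>L$ or $\eta<\mu$, then $\bar x^k$ converges almost surely to the minimizer of (1).

*Proof.* Use $f$ and $\mathcal G$ from the proof of Theorem 1(a), and let $k\ge k_1$. Put $y=\nabla f(x)$, $v=(\bar x,\dots,\bar x)$ and $q=x-y-v\in\partial\mathcal G(v)$. An active client solves $x_i^++y_i^+=v_i+y_i$.

Suppose first that $L<1$, and define
$$\mathcal L=f(x)+\langle y,v-x\rangle+\tfrac12\|v-x\|^2+\mathcal G(v).$$
Smoothness and convexity give
$$\tfrac{1-L}2\|v-x\|^2\le\mathcal L-(f+\mathcal G)(v)\le\tfrac12\|v-x\|^2.\tag{18}$$
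The server step minimizes $\mathcal L$ over $v$. A client step with increments $\Delta x_i,\Delta y_i$ satisfies $v_i-x_i=\Delta x_i+\Delta y_i$. It lowers $\mathcal L$ by
$$\big[f_i(x_i)-f_i(x_i^+)+\langle y_i^+,\Delta x_i\rangle\big]+\tfrac12\|\Delta x_i\|^2-\|\Delta y_i\|^2\ge\tfrac{1-L^2}2\|\Delta x_i\|^2,$$
since the bracket is at least $\|\Delta y_i\|^2/(2L)$. Hence $\mathcal L$ decreases to a finite limit. All increments tend to zero, and so do the residuals $v_i-x_i$ of active clients.

By ergodicity there is an $m$ such that, almost surely, infinitely many windows $[k,k+m)$ contain every client. Along these $k$ we have $v^k-x^k\to0$. The subgradient $\nabla f(v^k)+q^k$ of the strongly convex function $f+\mathcal G$ then tends to zero as well. By (18), $\mathcal L\to\min(f+\mathcal G)$ along this subsequence, and by monotonicity along the whole sequence. Using (18) again, $v^k$ converges to the minimizer and $v^k-x^k\to0$.

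This argument used only that $\mathcal G$ is proper, closed and convex. The iteration is invariant under the substitution
$$(x,y,v,q,f,\mathcal G)\mapsto\big(y,x,-q,-v,f^*,\mathcal G^*(-\,\cdot)\big).$$
If $\mu>1$, then $f^*$ is separable, strongly convex and $\frac1\mu$-smooth with $\frac1\mu<1$. The first case shows that $y^k$ converges and that $y^k+q^k=x^k-v^k\to0$. Thus $x^k=\nabla f^*(y^k)$ and $v^k$ have a common limit. It is optimal because $\partial\mathcal G$ has a closed graph. ∎

In Theorem 1(b), the regularizer reads the registers. Under reshuffling, a client can do so instead.

**Theorem 3 (No regularizer).** Suppose that in each cycle an independent uniform permutation of $[n]$ is cut into a fixed number of equal batches, at least three, which participate in turn. Then the conclusion of Theorem 1(b) holds with $g\equiv0$ and $d=2n$. All $f_i$ are $\mu$-strongly convex and $L$-smooth, and all but $f_n$ are quadratic.

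*Proof.* Use (4) with $B=0$, $\beta=\alpha/(n-1)$ and $\kappa=n-1$. There is a single register. It is owned by client $n$, its rate is $\alpha/2$, and $Tb^\circ=b_1-b_2$. Let $\varphi_0:\mathbb R\to\mathbb R$ be smooth with compact support and satisfy $\varphi_0(t)=-t$ on the range of $\hat\zeta^0$. Apply Lemma 3 to $\varphi_0$ with $E=\mathbb C$ to obtain $W$.

*The problem.* The decision variable is $(X,Y)\in\mathbb C\times\mathbb C^n$ with $\sum_iY_i=0$. With $\mathbf e_i$ the standard basis, define the unit vectors
$$\mathbf v_i=\frac{P\mathbf e_i}{\sqrt{1-1/n}},\qquad\mathbf t=\frac{\mathbf e_1-\mathbf e_2}{\sqrt2}.$$
Then $\sum_i\mathbf v_i=0$ and $\mathbf t\perp\mathbf v_n$. Let $J_i$ act as (17) on the coordinates $(X,\langle\mathbf v_i,Y\rangle)$, and as $\frac12$ on their orthogonal complement. With $\kappa_0=\sqrt{2/(n(n-1))}$, put
$$a_i=(n-1)(s_i)_X,\qquad b_i=-\langle\mathbf v_i,(s_i)_Y\rangle,\qquad\zeta=\langle\mathbf t,(s_n)_Y\rangle/\kappa_0.$$
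Let $\operatorname{prox}_{f_i}=J_i$ for $i<n$, and let $\operatorname{prox}_{f_n}$ be the gradient of
$$s_n\mapsto\tfrac12\langle s_n,J_ns_n\rangle+\varepsilon\delta^2W\big((a_n,b_n),\zeta/\delta\big).$$
The eigenvalue bounds for (17) show that Fact 1 applies for small $\varepsilon$, uniformly in small $\delta$.

Put $\Gamma=\kappa_0^{-1}\nabla_\zeta W(c,\zeta/\delta)$. Since $(a_n,b_n)=c+O(\delta\nu)$, computing as before gives
$$\bar x_X\simeq\frac{\bar a}{n-1}-2\delta\bar b,\qquad\bar x_Y\simeq\frac{b^\circ}{\sqrt{n(n-1)}}+\frac{2\varepsilon\delta}n\Gamma\,\mathbf t.$$
The increments of active clients are therefore
$$\begin{aligned}a_i^+-a_i&\simeq\alpha\big(-a_i^\circ-\kappa\delta\bar b\big),\\ b_i^+-b_i&\simeq\beta\big(-b_i^\circ+\delta\bar a-\varepsilon\delta\kappa_1\Gamma(\mathbf e_1-\mathbf e_2)_i\big),\\ \zeta^+-\zeta&\simeq\tfrac\alpha2\big(-\zeta+b_1-b_2-\varepsilon\delta\kappa_2\Gamma\big),\end{aligned}$$
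where $\kappa_1=\sqrt{2(n-1)/n}$ and $\kappa_2=2(1-2/n)/\kappa_0$. Start from $x^0=(\frac1{n-1},0)$. Then (11) and (12) hold, with
$$\varphi_b=(\kappa_1/\kappa_0)\,\varphi_0(\zeta)\,(\mathbf e_1-\mathbf e_2).$$
The proof now ends as in Theorem 1(b), provided that $\gamma_\varphi>0$.

*The gain.* Put $D_k=(\pi_k)_1-(\pi_k)_2$. By (9) and stationarity, $\gamma_\varphi$ is a positive multiple of
$$-\mathbb E[(D_1-D_0)\hat\zeta^0]=\mathbb E[D_1(\hat\zeta^1-\hat\zeta^0)]=\frac\alpha2\,\mathbb E\big[\xi_n^0D_1(\hat b_1^0-\hat b_2^0-\hat\zeta^0)\big].\tag{19}$$
Condition on the cycle $[j,j')$ that contains round $0$, and on its permutation, with $n\in\mathcal S_0$. Then $\hat\zeta^0=\hat\zeta^j$. The factor $D_1$ is linear in $\pi_{j'}$, and the last factor is affine in $\omega_j$. These two vectors depend on the later and the earlier cycles respectively, so they are independent and we may replace them by their means. By symmetry, the means are $\mathbf 1/n$ and $0$.

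Starting from $b^j=0$, each activation increases the active client's $b_i$, because the residual in (10) stays positive. So $\hat b^0=Ph$, where $h\ge0$ is positive exactly on the batches of the cycle before round $0$. Similarly, (8) gives $\pi_1=\mathbf 1/n-Ph'$, where $h'\ge0$ is positive exactly on the batches after round $0$.

Since $h_ih_i'=0$, the conditional value of the last integrand in (19) is
$$-(h_1'-h_2')(h_1-h_2)=h_1h_2'+h_2h_1'\ge0.$$
It is positive when the batch of client $n$ lies strictly between those of clients $1$ and $2$. This event has positive probability, so $\gamma_\varphi>0$. ∎

**Remark 1.** The penalty $\sqrt{\mu L}$ lies in the interval of Theorem 1(b) as soon as $L/\mu\ge C_0^2$. Under any participation with memory, the standard tuning of ADMM is therefore unsafe on ill-conditioned problems. The guarantee in [1] requires $\eta>2L$ and is not affected.

**Remark 2.** All functions in our examples are minimized at the origin. The divergence does not come from disagreement between the clients about the solution.

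**Remark 3.** The examples depend on the law of the process and on $\alpha$, but not on the realized schedule. They are worst-case constructions, and we do not estimate $C_0$ or the rate of growth.

## 6 Conclusion

We have characterized the stationary ergodic participation processes under which FedADMM and FedDR converge on all convex composite problems for all penalties: they are exactly the memoryless ones. For every other process, the penalties at which FedADMM can fail are those between $\mu$ and $L$, up to a constant factor at each end. Two questions remain open. The first is the exact classification when $g\equiv0$, of which Theorem 3 settles one case. The second is how $C_0$ grows as the memory of the process becomes weak.
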